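# The Price of Voluntary Participation in Security Games on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Security is a non-excludable public good: a user who stays out of an incentive mechanism still benefits from its neighbors' investments, and can also protect itself. Naghizadeh and Liu showed that social optimality, budget balance and voluntary participation can therefore be incompatible. We determine how much must be given up when risks are private. In our model, risk functions are drawn independently from known finite distributions, investment costs are public, and each user affects, and is affected by, at most $d$ users. The designer enforces members' investments and commits to what they do after an exit; an outsider invests simultaneously with them. We show that the worst-case ratio between the expected social cost of the best Bayesian incentive compatible, budget balanced, voluntary mechanism and the optimum is $\Theta(\sqrt{d\log d})$. The upper bound holds for all continuous non-increasing risk functions, and does not depend on the number of users or types. The lower bound already holds for undirected networks, convex risks, linear costs and at most two types per user, whatever the members do after an exit.

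## 1. Introduction

An organization that secures its systems also protects those connected to it. Since it is not paid for this benefit, it tends to invest too little. The resulting interaction is known as a security game, and many mechanisms have been proposed to improve its outcome [3].

Such a mechanism usually has to finance itself, and it usually cannot force anyone to join. Naghizadeh and Liu [1] showed that these two requirements, *budget balance* and *voluntary participation*, can rule out socially optimal investment. The obstacle is the outside option. A user who exits pays no tax, receives the spillovers of the members' investments, and chooses its own investment freely.

This impossibility does not say how large the loss is. A voluntary scheme might lose a constant factor, a factor that grows with the size of the system, or a factor that cannot be bounded at all. The answer bears on whether security should be mandated, a question raised in [2]. That paper also proposes studying the problem in Bayesian equilibrium, and we do so here. With compulsory participation, the expected externality mechanism [4] attains the optimum with a balanced budget. We therefore call the worst-case loss of the best voluntary mechanism the *price of voluntary participation*.

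We take risk functions to be private and independent, and investment costs to be public. The designer knows the distributions and commits to its rules, including the members' behavior after an exit. We have two findings for networks of degree at most $d$.

First, every such game has an incentive compatible, budget balanced, voluntary mechanism whose expected social cost is $O(\sqrt{d\log d})$ times the optimum. The loss is thus governed by the size of a neighborhood, however large the system is. Apart from continuity, risks need only be non-increasing in the investments. In particular, the result covers the total effort, weakest link and best shot models [7], and users may privately know which neighbors they depend on most.

Second, this bound is tight. For a single public good, the classical limit on voluntary payments is of square-root order [14, 15, 17], which suggests the answer $\sqrt d$. We show that overlapping neighborhoods force a further factor of $\sqrt{\log d}$.

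Section 2 gives the model and the mechanism. Section 3 proves the lower bound, and Section 4 analyzes the mechanism's social cost. We discuss related work in Section 5 and conclude in Section 6. Supporting proofs are in the appendix.

## 2. Security games with private risks: Model and Preliminaries

### 2.1 Model

There are $N\ge2$ users. User $j$ has an investment level $x_j\in X_j$, where $X_j\subset\mathbb R_{\ge0}$ is compact and contains $0$. Its publicly known *investment cost* $h_j$ is continuous and non-decreasing, with $h_j(0)=0$. Let $X=\prod_jX_j$ and $H(x)=\sum_jh_j(x_j)$. Writing $\vee$ for the coordinatewise maximum, we have
$$H(x\vee x')\le H(x)+H(x').$$

The network assigns each user $i$ a set $P_i\ni i$ of *protectors*. The *beneficiaries* of $j$ are $B_j=\{i:j\in P_i\}$. The game has *degree at most $d$* if all the sets $P_i$ and $B_j$ have at most $d$ elements. Throughout, $d\ge2$.

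User $i$'s *risk function* $f_i:X\to\mathbb R_{\ge0}$ is continuous, non-increasing, and depends only on the coordinates in $P_i$. It is the user's private type. Types are drawn independently from known distributions $\mu_i$ with finite supports $\Theta_i$. With a tax $t_i$, the user's total cost is $f_i(x)+h_i(x_i)+t_i$.

Let $F=\sum_if_i$. For each type profile $f$, fix a minimizer $x^*(f)$ of the social cost $F+H$. Let $\mathrm{OPT}$ be the expected minimum.

A *mechanism* maps reported types to a possibly random investment profile $x$ and taxes $t$, which are binding on members. It also has an *exit rule*. This specifies the random investments $\hat x^i_{-i}$ of the other users when $i$ stays out, as a function of their reports. We consider the following requirements.

- **Incentive compatibility (IC).** Truthful reporting is a Bayesian Nash equilibrium.
- **Budget balance (BB).** $\sum_it_i=0$ at every report profile. *Weak budget balance* (WBB) asks only that $\mathbb E\sum_it_i\ge0$.
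- **Voluntary participation (VP).** For every user $i$ and type $f_i$,
$$\mathbb E\big[f_i(x)+h_i(x_i)+t_i\mid f_i\big]\le\min_{\xi\in X_i}\Big\{\mathbb E\big[f_i(\xi,\hat x^i_{-i})\mid f_i\big]+h_i(\xi)\Big\}.$$

As in the exit equilibrium of [1], the outsider moves simultaneously with the members and best-responds to them. Unlike in [1], the members follow the announced rule and need not re-optimize their joint welfare. Our lower bound holds for every exit rule. In our construction, the members keep running the same mechanism.

Let $\mathrm{SC}=\mathbb E[F(x)+H(x)]$ be a mechanism's expected social cost. For a game with $\mathrm{OPT}>0$, take the infimum of $\mathrm{SC}/\mathrm{OPT}$ over mechanisms satisfying IC, BB and VP. The price of voluntary participation, $\mathrm{PoVP}(d)$, is the supremum of this quantity over games of degree at most $d$.

**Theorem 1.** $\mathrm{PoVP}(d)=\Theta(\sqrt{d\log d})$.

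This follows from Theorems 2 and 3 below.

### 2.2 The Fund mechanism

We describe the mechanism for finite sets $X_j$ and $\mathrm{OPT}>0$; Appendix B removes both restrictions. The designer reimburses all investments from a fund. Besides Pivotal taxes, the fund raises money by selling three things:

- *orders*, which buy investments outright;
- *tickets*, which let a user influence the designer's investment plan;
- *votes*, which make it more likely that a user's protectors are funded.

Set
$$T=\big\lceil4\sqrt{d\ln(4d)}\,\big\rceil,\qquad K=d+T,\qquad q=d^{-1/2}.$$
Let $\lambda$ be the law of $\min(G,K)$, where $\Pr(G=m)=2^{-m-1}$ for $m=0,1,\dots$.

*The message space:* User $i$ submits a report $\hat f_i\in\Theta_i\cup\{0\}$, an order $z^i\in X$, a ticket $s_i\in\Theta_i\cup\{\bot\}$, and a number of votes $v_i\in\{0,\dots,K\}$. We call $\bot$ the blank ticket.

*The parameters:* The designer fixes $p\in[0,1]$, $\gamma\in[0,1/16]$, ticket prices $\rho_i(s)$ and vote prices $\pi_i(z^i,v)$, with $\rho_i(\bot)=\pi_i(z^i,0)=0$. It also fixes a recommended strategy $\sigma_i$ for each user, mapping each type to a distribution over triples $(z^i,s_i,v_i)$. Users randomize independently.

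*The outcome function:* Let $z=\bigvee_iz^i$ and $z^{-i}=\bigvee_{k\ne i}z^k$. Form $\tilde s$ from the tickets by replacing each blank $s_i$ with a fresh draw from $\mu_i$. The *plan* is
$$y=z\vee x^*(\tilde s).$$
The designer also simulates an independent population of users playing $\sigma$. We mark simulated variables with primes, so the simulated plan is $y'$. For an integer $\tau$, call $j$ *funded at $\tau$* if
$$\sum_{k\in B_j}v_k\ge|B_j|+\tau .$$
These are the real users' votes. Let $y'[\tau]$ agree with $y'$ on funded coordinates and be zero elsewhere. After all messages are in, the designer draws one of four branches.

| Branch | Probability | Investment profile |
|---|---|---|
| Pivotal | $p$ | a minimizer $x^P$ of $\sum_k\hat f_k+H/2$ |
| Base | $(1-p)(1-2\gamma)$ | $z$ |
| Ticket | $(1-p)\gamma$ | $y$ |
| Vote | $(1-p)\gamma$ | $z\vee y'[\tau]$, with $\tau$ uniform on $\{-T+1,\dots,T\}$ |

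*The taxes:* Let $J_i=\sum_{k\ne i}\hat f_k+H/2$, and let $t_i^P=J_i(x^P)-\min J_i\ge0$ be the Pivotal tax [5]. In every branch, user $i$ pays
$$t_i=p\,t_i^P+\Big(1-\frac p2\Big)H(z^i)+(1-p)\gamma\big(\rho_i(s_i)+\pi_i(z^i,v_i)\big)-h_i(x_i).$$

*The exit rule:* The designer treats an outsider as if it had sent the null message: zero risk, zero order, a blank ticket and no votes.

Suppose the other users follow $\sigma$. Let $a_i(f_i,z^i)$, $b_i(f_i,z^i,s_i)$ and $c_i(f_i,z^i,v_i)$ be user $i$'s expected risks in the base, ticket and vote branches. By monotonicity, $0\le b_i,c_i\le a_i$. The user's expected total cost is $p\,\mathbb E[f_i(x^P)+t_i^P\mid f_i]+C_i$, where
$$C_i=\Big(1-\frac p2\Big)H(z^i)+(1-p)\big[(1-2\gamma)a_i+\gamma(b_i+\rho_i)+\gamma(c_i+\pi_i)\big].\tag{1}$$
The report affects only the Pivotal term, and the triple affects only $C_i$.

Under $\sigma$, define
$$S=\sum_i\mathbb E H(z^i),\qquad R_i^s=\mathbb E\rho_i(s_i),\qquad R_i^v=\mathbb E\pi_i(z^i,v_i),\qquad R=\sum_i(R_i^s+R_i^v),$$
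$$\Psi=p\,(S/2-2\,\mathrm{OPT})+(1-p)\gamma\,(R-2\,\mathrm{OPT}-S).$$

Appendix A shows that the parameters can be chosen to clear the markets for tickets and votes while keeping the fund solvent. Formally,

**Proposition 1.** There are parameters, with $p<1$, for which the following hold.

1. Every triple recommended to a type minimizes $C_i$. Given its order, its ticket minimizes $b_i+\rho_i$ and its number of votes minimizes $c_i+\pi_i$.
2. $\Pr(s_i=s)=q\mu_i(s)$ for all $s\in\Theta_i$. Moreover, $v_i$ has law $\lambda$ and is independent of $z^i$.
3. $\Psi=0$, $\;S\le4\,\mathrm{OPT}$, and $(1-p)R\le38\,\mathrm{OPT}$.

The *Fund mechanism* uses these parameters. It asks each user for its type, uses the answer as $\hat f_i$, and plays $\sigma_i$ on the user's behalf. By part 2, $\tilde s$ is distributed as the true type profile. Hence
$$\mathbb EH(y)=\mathbb EH(y')\le S+\mathrm{OPT}.\tag{2}$$

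**Proposition 2.** The Fund mechanism satisfies IC, VP and WBB. Its social cost satisfies $\mathrm{SC}\le(1-p)\,\mathbb EF(z)+5\,\mathrm{OPT}$.

*Proof.* A truthful report minimizes $f_i(x^P)+t_i^P$, making it equal to $\min(f_i+J_i)-\min J_i$. The triple recommended to the true type minimizes $C_i$. So no message is better than the truthful one, and IC holds.

For VP, suppose that $i$ stays out and invests $\xi$. Let $x^0$ be the profile computed with $i$'s null message. Let $\zeta$ have $\xi$ in coordinate $i$ and zeros elsewhere. By monotonicity, the outsider's cost is at least $\mathbb Ef_i(x^0\vee\zeta)+h_i(\xi)$.

Compare this with sending the message $(f_i,\zeta,\bot,0)$. Outside the Pivotal branch, the outcome is then exactly $x^0\vee\zeta$. In the Pivotal branch, $x^0$ minimizes $J_i$, so
$$\min(f_i+J_i)-\min J_i\le f_i(x^0\vee\zeta)+J_i(x^0\vee\zeta)-J_i(x^0)\le f_i(x^0\vee\zeta)+h_i(\xi)/2 .$$
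The message therefore costs at most $\mathbb Ef_i(x^0\vee\zeta)+\frac p2h_i(\xi)+(1-\frac p2)h_i(\xi)$. This is at most the outsider's cost, which proves VP.

In the Pivotal branch, $F+H\le2(F+H/2)$ bounds the expected social cost by $2\,\mathrm{OPT}$. By (2), expected spending in the other three branches is at most $S$, $\;S+\mathrm{OPT}$ and $2S+\mathrm{OPT}$, respectively. Thus
$$\mathbb EH(x)\le2p\,\mathrm{OPT}+(1-p)\big[S+\gamma(2\,\mathrm{OPT}+S)\big].$$
Expected payments before reimbursement are at least $(1-p/2)S+(1-p)\gamma R$. Subtracting gives $\mathbb E\sum_it_i\ge\Psi=0$.

Finally, outside the Pivotal branch the total risk is at most $F(z)$, and $S+\gamma(2\,\mathrm{OPT}+S)\le5\,\mathrm{OPT}$. This gives the bound on SC. ∎

In Section 4 we bound $(1-p)\mathbb EF(z)$ and obtain the following guarantee.

**Theorem 2.** Every game of degree at most $d$ in the model of Section 2.1 has a mechanism satisfying IC, BB and VP with
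$$\mathrm{SC}\le160\big\lceil4\sqrt{d\ln(4d)}\,\big\rceil\,\mathrm{OPT}.$$

## 3. An impossibility result

We now show that no mechanism improves on Theorem 2 by more than a constant factor.

**Theorem 3.** There is a constant $\delta>0$ such that, for all sufficiently large $d$, some game of degree at most $d$ has $\mathrm{OPT}>0$ and
$$\mathrm{SC}\ge\delta\sqrt{d\ln d}\;\mathrm{OPT}$$
for every mechanism satisfying IC, WBB and VP. The game has an undirected network, convex risks, linear costs and at most two types per user.

### 3.1 Counter-example: weaker-link games on a projective plane

By Bertrand's postulate, choose a prime $k$ with $(d-2)/2\le k\le d-2$. The projective plane of order $k$ has $n=k^2+k+1$ points and $n$ lines. Each line contains $D=k+1$ points, each point lies on $D$ lines, and any two points lie on exactly one common line.

Create a *provider* for each point and a *client* for each line, and join them by incidence. Counting a user among its own neighbors, the degree is $D+1\le d$. Put $W=17n/\sqrt D$. All users have $X_j=[0,1]$ and $h_j(x_j)=(2W/n)x_j$.

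The function $\omega(u)=u\sqrt{\ln(e/u)}$ is increasing on $(0,1]$. With $u_0=D^{-1/4}$, define the increasing concave function
$$\psi(u)=\int_0^u\frac{dv}{\omega(\max(v,u_0))}.$$
Integration gives $\psi(1)=2\kappa-2+1/\kappa$, where $\kappa=\sqrt{1+(\ln D)/4}$. In particular,
$$\sqrt{\ln D}-2\le\psi(1)\le2D^{1/4}.\tag{3}$$

For a set $L$ of providers, let $\alpha_i(L)$ be the fraction of client $i$'s providers that belong to $L$. Define
$$r_i(x)=\int_0^1\psi\big(\alpha_i(\{j:x_j<u\})\big)\,du=\sum_{m=1}^D\Big[\psi\big(\tfrac mD\big)-\psi\big(\tfrac{m-1}D\big)\Big](1-x_{(m)}).\tag{4}$$
Here $x_{(1)}\le\dots\le x_{(D)}$ are the investments of $i$'s providers. Less secure providers receive larger weights, so this is a weaker-link risk in the spirit of [6].

Since the weights are non-increasing, the last sum in (4) is the maximum of the corresponding sums over all orderings of the providers. So $r_i$ is convex and non-increasing. It is also at least the average over orderings, which gives
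$$\sum_{\text{clients }i}r_i(x)\ge\psi(1)\sum_{\text{providers }j}(1-x_j).\tag{5}$$

Providers have zero risk. Client $i$ has risk $\theta_ir_i$, where the $\theta_i$ are independent and uniform on $\{0,1\}$. Put $\varepsilon_i=1-2\theta_i$. The following lemma, proved in Appendix C, limits how well protection can be steered toward the clients who need it.

**Lemma 1.** $\mathbb E\max_L\sum_i\varepsilon_i\psi(\alpha_i(L))\le W$.

*Proof of Theorem 3.* Fix a mechanism satisfying IC, WBB and VP. Lemma 1 and the integral in (4) give
$$\mathbb E\sum_i\varepsilon_ir_i(x)\le W.\tag{6}$$

Let $e_i=h_i(x_i)+t_i$ be user $i$'s outlay. A user with zero risk can exit and invest nothing, so VP makes its conditional expected outlay at most $0$. For a client, IC and independence give
$$\mathbb E[r_i+e_i\mid\theta_i=1]\le\mathbb E[r_i+e_i\mid\theta_i=0]\le\mathbb E[r_i\mid\theta_i=0].$$
Consequently,
$$\mathbb Ee_i\le\tfrac12\big(\mathbb E[r_i\mid\theta_i=0]-\mathbb E[r_i\mid\theta_i=1]\big)=\mathbb E[\varepsilon_ir_i].$$
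Summing over all users and applying WBB and (6), we get $\mathbb EH(x)\le W$. The providers' total expected investment is therefore at most $n/2$. By (5) and (6),
$$\mathrm{SC}\ge\mathbb E\sum_i\theta_ir_i=\tfrac12\mathbb E\sum_ir_i-\tfrac12\mathbb E\sum_i\varepsilon_ir_i\ge\frac{\psi(1)n}4-\frac W2 .$$

Full investment by the providers removes all risk, so $\mathrm{OPT}\le2W$. Also $\mathrm{OPT}>0$, since the social cost is positive whenever some $\theta_i=1$. By (3),
$$\frac{\mathrm{SC}}{\mathrm{OPT}}\ge\frac{\sqrt D\,(\sqrt{\ln D}-2)}{136}-\frac14 .$$
As $D\ge d/2$, the theorem follows. ∎

### 3.2 A note on the scope of this impossibility result

The proof uses VP only for users with no risk, whom no exit rule can harm. The bound therefore holds whether the remaining members re-optimize, as in [1], or threaten to stop investing altogether. It also holds when investments are binary, since (5) and (6) apply to every profile and our bound on OPT uses a binary one.

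## 4. The Fund mechanism: analysis of the social cost

Fix the parameters of Proposition 1, and define
$$A_i=\mathbb Ef_i(z),\qquad F_i^*=\mathbb Ef_i(x^*(f)),\qquad\eta_i=\sum_{j\in P_i}\mathbb Eh_j(y_j),\qquad\phi_i(\tau)=\mathbb Ef_i(z\vee y'[\tau]).$$
We split the gap between $A_i$ and $F_i^*$ at $\mathbb Ef_i(z\vee y')$, the user's risk under a plan made for a simulated population. We charge the first part to the revenue from votes and the second to the revenue from tickets.

### 4.1 Revenue from votes and tickets

**Lemma 2.** For every user $i$:

(a) $0\le\phi_i(T)-\phi_i(-T)\le2T\,R_i^v$.

(b) $R_i^s\ge0$ and $\mathbb Eb_i(f_i,z^i,s_i)\le F_i^*+R_i^s/q$.

*Proof.* (a) Raising $\tau$ funds fewer coordinates, so $\phi_i$ is non-decreasing.

Let $v_i^+=\min(v_i+1,K)$. For $\tau\le T$, replacing $v_i$ by $v_i^+$ has the same effect on the coordinates in $P_i$ as replacing $\tau$ by $\tau-1$. If $v_i<K$, this is because $i\in B_j$ for every $j\in P_i$. If $v_i=K$, all of $P_i$ is funded in either case. Averaging over $\tau$ gives a telescoping sum:
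$$\mathbb E\big[c_i(f_i,z^i,v_i)-c_i(f_i,z^i,v_i^+)\big]=\frac{\phi_i(T)-\phi_i(-T)}{2T}.$$
Since $v_i$ is chosen optimally, the left side is at most $\mathbb E\pi_i(z^i,v_i^+)-R_i^v$.

The law $\lambda$ is the equal mixture of the point mass at $0$ and the law of $v_i^+$. Also, $v_i$ is independent of $z^i$, and $\pi_i(z^i,0)=0$. Hence $\mathbb E\pi_i(z^i,v_i^+)=2R_i^v$, which proves (a).

(b) Let $\bar\rho=\sum_s\mu_i(s)\rho_i(s)$, so that $R_i^s=q\bar\rho$. As $q<1$, some recommended triple has a blank ticket. For that type and order, $b_i(\bot)\le b_i(s)+\rho_i(s)$ for all $s$. But $b_i(\bot)$ is the $\mu_i$-average of $b_i(s)$. Averaging the inequalities gives $\bar\rho\ge0$.

Every type could buy the ticket naming its own risk function, so
$$b_i(f_i,z^i,s_i)+\rho_i(s_i)\le b_i(f_i,z^i,f_i)+\rho_i(f_i).$$
Since $\tilde s_{-i}$ is distributed as $f_{-i}$, and orders only reduce risk, $\mathbb Eb_i(f_i,z^i,f_i)\le F_i^*$. Taking expectations gives $\mathbb Eb_i(f_i,z^i,s_i)+R_i^s\le F_i^*+\bar\rho$, which implies (b). ∎

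### 4.2 Effects of orders

A user can order any investment it wants. So no cheap addition to $z$ can remove much of its risk.

**Lemma 3.** Let $w\in X$ be random, with $(f_i,z^i,w)$ independent of $z^{-i}$. Then
$$\mathbb Ef_i(z\vee w)\ge(1-2\gamma)A_i-\frac{\mathbb EH(w)}{1-p}.$$

*Proof.* For each realization, compare the recommended triple with $(z^i\vee w,\bot,0)$ in (1). Use $b_i,c_i\ge0$ for the former and $b_i,c_i\le a_i$ for the latter. Optimality gives
$$(1-p)\Big[(1-2\gamma)a_i(f_i,z^i)+\gamma\big(\rho_i(s_i)+\pi_i(z^i,v_i)\big)-a_i(f_i,z^i\vee w)\Big]\le H(w).$$
Take expectations. The price terms have non-negative expectation by Lemma 2. By independence, $\mathbb Ea_i(f_i,z^i\vee w)=\mathbb Ef_i(z\vee w)$. ∎

### 4.3 Effects of votes

**Lemma 4.**
$$\Big(\frac34-2\gamma\Big)A_i\le\mathbb Ef_i(z\vee y')+2T\,R_i^v+\frac{\eta_i}{4d(1-p)}.$$

*Proof.* Appendix D shows that a sum $V$ of $m\le d$ independent variables with law $\lambda$ satisfies
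$$\Pr(V\ge m+T)\le\frac1{4d},\qquad\Pr(V\le m-T)\le\frac1{4d}.\tag{7}$$
By part 2 of Proposition 1, the four objects $(f_i,z^i,v_i)$, $\;v_{-i}$, $\;z^{-i}$ and $y'$ are mutually independent.

Let $w$ agree with $y'[T]$ on $P_i$ and be zero elsewhere. Each coordinate is funded at $T$ with probability at most $1/(4d)$, independently of $y'$. So $\mathbb EH(w)\le\eta_i/(4d)$, and Lemma 3 gives
$$\phi_i(T)\ge(1-2\gamma)A_i-\frac{\eta_i}{4d(1-p)}.$$

Next, let $\mathcal E$ be the event that some $j\in P_i$ has $\sum_{k\in B_j\setminus\{i\}}v_k\le|B_j|-1-T$. By (7) and a union bound, $\Pr(\mathcal E)\le1/4$. This event is independent of $f_i(z)$. Outside it, all of $P_i$ is funded at $-T$. Therefore
$$\phi_i(-T)\le\mathbb Ef_i(z\vee y')+A_i/4 .$$
Combining these two bounds with Lemma 2(a) proves the claim. ∎

### 4.4 Effects of tickets

**Lemma 5.**
$$\mathbb Ef_i(z\vee y')\le F_i^*+\frac{R_i^s}q+2\gamma A_i+\frac{q\,\eta_i}{1-p}.$$

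*Proof.* We suppress the arguments $f_i,z^i$ of $a_i$ and $b_i$. The profile $z\vee y'$ dominates $z^i\vee z'^{-i}\vee x^*(\tilde s')$. Given $(f_i,z^i)$, the latter is distributed as the ticket outcome when $i$ holds a blank. Thus
$$\mathbb Ef_i(z\vee y')\le\mathbb Eb_i(\bot).\tag{8}$$

Let $I$ be the indicator of $s_i\ne\bot$. If $I=0$, set $w=0$. If $I=1$, let $w$ agree with $z'^{-i}\vee x^*(s_i,\tilde s'_{-i})$ on $P_i$ and be zero elsewhere.

Given $I=1$, the ticket has law $\mu_i$. On $P_i$, the vector $w$ is then distributed as $z^{-i}\vee x^*(\tilde s)$, which is at most $y$. Hence $\mathbb EH(w)\le q\eta_i$.

Dropping the real orders $z^{-i}$ when $I=1$ gives
$$\mathbb Ef_i(z\vee w)\le\mathbb E\big[(1-I)a_i+I\,b_i(s_i)\big].$$
Using $b_i(\bot)\le a_i$, this inequality, and Lemma 3, we obtain
$$\mathbb E\big[b_i(\bot)-b_i(s_i)\big]\le\mathbb E\big[I\,(a_i-b_i(s_i))\big]\le A_i-\mathbb Ef_i(z\vee w)\le2\gamma A_i+\frac{q\eta_i}{1-p}.$$
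The claim now follows from (8) and Lemma 2(b). ∎

### 4.5 Proof of Theorem 2

Combine Lemmas 4 and 5. Since $\gamma\le1/16$, $\;1/q\le2T$ and $R_i^s\ge0$,
$$\frac{A_i}2\le F_i^*+2T(R_i^s+R_i^v)+\Big(q+\frac1{4d}\Big)\frac{\eta_i}{1-p}.$$
We have $\sum_iF_i^*\le\mathrm{OPT}$. Each user has at most $d$ beneficiaries, so (2) gives $\sum_i\eta_i\le d\,\mathbb EH(y)\le5d\,\mathrm{OPT}$. Sum over $i$, multiply by $2(1-p)$, and use $(1-p)R\le38\,\mathrm{OPT}$. This gives
$$(1-p)\,\mathbb EF(z)\le(152T+10\sqrt d+5)\,\mathrm{OPT}.$$
Since $T\ge5\sqrt d$, Proposition 2 yields $\mathrm{SC}\le160\,T\,\mathrm{OPT}$. Appendix B extends this to compact investment sets, treats $\mathrm{OPT}=0$, and makes the budget balance exact. ∎

### 4.6 Insights from the analysis

The Pivotal branch invests well but may run a deficit. The other branches can raise money whenever much risk remains. If a simulated plan would remove that risk, users pay for votes to have it funded. If only a plan tailored to their own types would remove it, they pay for tickets.

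The factor $\sqrt{d\log d}$ is the width of the range of thresholds over which a neighborhood passes from fully funded to unfunded. A vote count fluctuates on the scale $\sqrt d$, and up to $d$ counts matter to a user at once. One extra vote moves all of that user's counts together, whatever the shape of its risk function.

Self-protection is handled by the Pivotal branch, which offers additional protection at no more than half its cost. This lets the other branches charge a markup without making exit attractive. An outsider is not singled out for punishment. The other users' orders and the law of $x^*(\tilde s)$ are unchanged by an exit, and a member also casts no votes half of the time.

## 5. Related Work

The closest work is [1], which formulates voluntary participation in security games through exit equilibria and proves that exact optimality can be unattainable. Saijo and Yamato [9] and Healy [10] prove related impossibilities for non-excludable public goods. Later positive results for security change the environment, for example by allowing resource pooling [11] or by making it dynamic [12]. Jiang, Anantharam and Walrand [8] bound the inefficiency of unregulated security games. The present paper instead measures the best static mechanism under private risks. Its model differs from that of [1] in its information structure and in allowing commitment to an exit rule.

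For a single public good with private values, the failure of voluntary finance in large populations is due to Rob [13] and Mailath and Postlewaite [14]. Al-Najjar and Smorodinsky [15] give the underlying square-root bound on individual influence. Hellwig [16] and Xi and Xie [17] show when provision is asymptotically possible; the latter use a threshold near the mean of the reported values. Le, Hämäläinen and Barilla [18] study the deficit of exactly efficient provision. Our revenue inequality in Section 3 is the standard one from this literature, and our vote branch is a local version of its threshold rules. What we add is a tight bound, uniform over priors, for overlapping goods, multi-dimensional types and outsiders who can invest.

Approximation of social cost under a budget constraint was introduced by Roughgarden and Sundararajan [19]. Fu, Lucier, Sivan and Syrgkanis [20] obtain a tight logarithmic bound for single-parameter Bayesian problems. Their mechanisms deny service to users who do not pay, which is not possible here. Feldman, Kempe, Lucier and Paes Leme [21] study locally public goods on graphs, with a seller's revenue as the objective.

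Three further ideas are borrowed. Selling surrogate types at prices that preserve the prior comes from Hartline, Kleinberg and Malekian [22] and Bei and Huang [23]; our tickets add a rationed supply and a free blank option. Gaining a $1/\sqrt d$ advantage through local thresholds parallels work on bounded-degree constraint satisfaction [24]. The passage from expected to exact budget balance is standard [25].

## 6. Conclusion

With independent private risks, public investment costs and a committed designer, the price of voluntary participation on networks of degree $d$ is $\Theta(\sqrt{d\log d})$. In this model, that is the largest factor by which a mandate can improve on the best self-financing voluntary scheme.

Our mechanism uses the priors and is obtained from a fixed point. We do not claim that it can be computed efficiently, or that its truthful equilibrium is unique. It remains open whether the logarithm is needed for weighted total effort risks, and what the price is when only the number of beneficiaries of each user is bounded.

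## Appendix

### A. Choice of parameters: proof of Proposition 1

Choose $M$ larger than $f_i(0)$ for every user and type. Restrict the prices $\rho_i(s)$, $s\ne\bot$, and $\pi_i(\zeta,v)$, $v\ge1$, to $[-M,M]$. The parameters then range over a finite product of simplices and compact intervals. The quantities $a_i,b_i,c_i,S,R,\Psi$ are continuous on this set.

We define a correspondence from the set to itself. Each type's strategy is sent to the set of distributions over triples satisfying part 1 of the proposition. Such triples exist: choose the best ticket and votes for each order, and then the best order.

Each scalar parameter has a continuous *signal*, given below. The parameter is sent to the upper endpoint of its interval if the signal is positive, to the lower endpoint if it is negative, and to the whole interval if it is zero.

| Parameter | Signal |
|---|---|
| $\rho_i(s)$ | $\Pr(s_i=s)-q\mu_i(s)$ |
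| $\pi_i(\zeta,v)$ | $\Pr(z^i=\zeta,\,v_i=v)-\lambda(v)\Pr(z^i=\zeta)$ |
| $\gamma$ | $\Delta:=R-2\,\mathrm{OPT}-S$ |
| $p$ | $\max(\Psi,\;S-4\,\mathrm{OPT})$ |

The correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point, at which part 1 holds.

*Tickets.* A positive signal sets a ticket's price to $M$. That ticket is then strictly worse than a blank and is never chosen, which contradicts the positive signal. So all ticket signals are non-positive, and $\Pr(s_i\ne\bot)\le q<1$. A negative signal would set some price to $-M$, so that a blank is never chosen. This is again a contradiction. All ticket signals therefore vanish.

*Votes.* Fix an order $\zeta$. As above, no signal is positive, so
$$\Pr(z^i=\zeta,\,v_i\ge1)\le\tfrac12\Pr(z^i=\zeta).$$
A negative signal implies $\Pr(z^i=\zeta)>0$ and sets a price to $-M$. Zero votes are then never chosen with $\zeta$, which contradicts the last inequality. So all vote signals vanish, and part 2 holds.

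*Budget.* The rule for $\gamma$ gives $\gamma\Delta=\max(\Delta,0)/16\ge0$.

If $p=1$, then $C_i=H(z^i)/2$, so $S=0$. The signal of $p$ is then $-2\,\mathrm{OPT}<0$, a contradiction. Hence $p<1$, and its signal is non-positive. If the signal were negative, we would have $p=0$ and $\Psi=\gamma\Delta\ge0$, another contradiction. Thus
$$\max(\Psi,\;S-4\,\mathrm{OPT})=0.$$
In particular, $S\le4\,\mathrm{OPT}$. If $\Psi<0$, then $S=4\,\mathrm{OPT}$, which gives $\Psi=(1-p)\gamma\Delta\ge0$. So $\Psi=0$, that is,
$$(1-p)\max(\Delta,0)/16=p\,(2\,\mathrm{OPT}-S/2)\le2\,\mathrm{OPT}.$$
It follows that $(1-p)R\le32\,\mathrm{OPT}+2\,\mathrm{OPT}+S\le38\,\mathrm{OPT}$. ∎

### B. Compact investment sets and exact budget balance

*Zero optimum.* If $\mathrm{OPT}=0$, assign each user its largest zero-cost level and charge no taxes. This profile dominates every $x^*(f)$. All costs are therefore zero, and all requirements hold.

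*Compact sets.* Choose increasing finite subsets of each $X_j$, with dense union, containing $0$ and all the levels $x_j^*(f)$. The restricted games have the same OPT. Each has a mechanism satisfying IC, WBB and VP with $\mathrm{SC}\le160\,T\,\mathrm{OPT}$.

These conditions depend only on finitely many objects: the law of $x$ at each report profile, the laws of the exit profiles, and the interim taxes $\bar t_i(f_i)=\mathbb E[t_i\mid f_i]$. By VP, $\bar t_i(f_i)\le f_i(0)$. Every type has positive probability, so WBB then bounds the interim taxes below, uniformly along the sequence.

Pass to a subsequence along which the taxes converge and the laws converge weakly. Since risks and costs are continuous, IC, WBB and the cost bound hold in the limit. The VP inequality holds for each $\xi$ in the dense union, and hence for all $\xi\in X_i$.

*Exact balance.* With indices taken modulo $N$, replace the taxes by
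$$t_i'=\bar t_i(f_i)-\big[\bar t_{i+1}(f_{i+1})-\mathbb E\bar t_{i+1}\big]-\frac1N\sum_k\mathbb E\bar t_k .$$
They sum to zero at every profile. By independence, each interim tax falls by the constant $\frac1N\sum_k\mathbb E\bar t_k\ge0$. So IC and VP are preserved. ∎

### C. The counter-example: proof of Lemma 1

We use Hoeffding's inequality [26]. For independent uniform signs $\varepsilon_i$, reals $U_i$ and $u>0$, it states that
$$\Pr\Big(\sum_i\varepsilon_iU_i\ge u\Big)\le\exp\Big(-\frac{u^2}{2\sum_iU_i^2}\Big).$$

The empty set contributes zero to the maximum. Fix $L$ with $|L|=\ell\ge1$, and write $\alpha=\ell/n$ and $\alpha_i=\alpha_i(L)$. Counting points and pairs of points gives
$$\sum_iD\alpha_i=D\ell,\qquad\sum_i(D\alpha_i)^2=D\ell+\ell(\ell-1).$$
Since $D^2\ge n$, it follows that
$$\sum_i(\alpha_i-\alpha)^2\le\ell/D.\tag{9}$$

Let $\beta=\alpha/2$ if $\alpha>u_0$, and $\beta=0$ otherwise. Write $\psi(\alpha_i)=\psi(\alpha)+U_i-E_i$, where
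$$U_i=\psi(\max(\alpha_i,\beta))-\psi(\alpha),\qquad E_i=\psi(\max(\alpha_i,\beta))-\psi(\alpha_i).$$

*The terms $E_i$.* These lie in $[0,\psi(1)]$, and vanish unless $\alpha>u_0$ and $\alpha_i<\alpha/2$. By (9), at most $4n/(Du_0)$ of them are non-zero. By (3), $\sum_iE_i\le8n/\sqrt D$ for every $L$.

*The terms $U_i$.* On $[\beta,1]$ we have $\psi'\le2/\omega(\alpha)$. For $\alpha>u_0$ this follows from $\omega(\alpha/2)\ge\omega(\alpha)/2$. For $\alpha\le u_0$ it follows from $\omega(u_0)\ge\omega(\alpha)$. So (9) gives
$$\sum_iU_i^2\le\frac{4\ell}{D\,\omega(\alpha)^2}=\frac{4n^2}{D\,\ell\ln(en/\ell)}.$$
By Hoeffding's inequality,
$$\Pr\Big(\sum_i\varepsilon_iU_i\ge5n/\sqrt D\Big)\le(en/\ell)^{-3\ell}.$$
There are at most $(en/\ell)^\ell$ sets of size $\ell$, and $(en/\ell)^\ell\ge en$ for $1\le\ell\le n$. The probability that this event occurs for some $L$ is therefore at most $n(en)^{-2}\le1/(2n)$. Since $|U_i|\le\psi(1)$, these terms contribute at most $5n/\sqrt D+\psi(1)/2$ to the expected maximum.

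*The common term.* It contributes at most $\psi(1)\,\mathbb E|\sum_i\varepsilon_i|\le\psi(1)\sqrt n$.

Finally, $n=D^2-D+1\ge3D^2/4$ and (3) give $\psi(1)(\sqrt n+\frac12)\le4n/\sqrt D$. The total is at most $(8+5+4)\,n/\sqrt D=W$. ∎

### D. Tail bounds for votes: proof of (7)

The case $m=0$ is trivial. Otherwise, write $V=\sum_{k\le m}\min(G_k,K)$, with $G_k$ independent copies of $G$. The sum $\bar V=\sum_kG_k$ is distributed as the number of tails before the $m$-th head in fair coin tosses.

If $V\ge m+T$, then $\bar V\ge m+T$, so the first $2m+T$ tosses contain at most $m$ heads. If $V\le m-T$, then $m\ge T$ and $V<K$, so $\bar V=V$. The first $2m-T$ tosses then contain at least $m$ heads.

Each event is a one-sided deviation of $T/2$ in at most $2d+T$ tosses. By Hoeffding's inequality, each has probability at most $\exp(-T^2/(4d+2T))$.

Put $\Lambda=\ln(4d)$, so that $\Lambda\le2d$. From $T\ge4\sqrt{d\Lambda}$ we get $T^2/4\ge4d\Lambda$ and $T\ge8\Lambda/3$. The second inequality gives $3T^2/4\ge2T\Lambda$. Thus $T^2\ge(4d+2T)\Lambda$, and both probabilities are at most $1/(4d)$. ∎
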